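# Range-Optimal Histograms by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilbert, Kotidis, Muthukrishnan and Strauss showed that the histogram of bucket averages with least squared error over all range queries can be built in pseudopolynomial time. We give a simpler proof of this theorem and of their sharper time bound. As in their proof, the end pieces of a query are rounded separately, and the time bound treats per-bucket sums as tabulated.

Suppose the rounding is balanced, meaning that the two parts of a bucket always add up to the whole. Then adding one square to the error makes it a sum of independent bucket costs. The optimal histogram is found by running the textbook dynamic program for equality queries once for each value of an integer parameter. A short supplement, which needs a larger dynamic program, covers unbalanced rounding within the same time bound.

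## 1 Introduction

A database system often estimates the number of records in an attribute range from a small summary. The classical summary is a histogram, which divides the $n$ attribute values into at most $B$ buckets and keeps the average frequency of each. For equality queries the error is a sum over buckets, so the best boundaries can be found in time $O(n^2B)$ [1, 3]. Polynomial time algorithms also exist for prefix and hierarchical ranges [5].

Arbitrary ranges are harder, because a query couples the two buckets that hold its endpoints. The main result of Gilbert, Kotidis, Muthukrishnan and Strauss [2, Theorems 1 and 2] is that the optimal histogram, which they call OPT-A, can still be found in pseudopolynomial time. Their bound is $O(n^2B\Lambda^*)$, where $\Lambda^*$ is at most of the order of the smaller of the optimal error and $n$ times the number of records. Their proof expands the interaction of each new bucket with the earlier ones and carries accumulated errors in the state of a dynamic program. We know of no other proof.

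We show that for balanced rounding nothing needs to be carried from bucket to bucket. Our contributions are as follows.

1. **[A Short Proof]**

   For balanced rounding, the theorem follows from one identity and the recurrence for equality queries. Balance is automatic for any rule that treats equal buckets alike and whose answers are the floor or ceiling of the unrounded answer. The time is $O(n^2B\Lambda^*)$ given a table of per-bucket sums, which takes polynomial time to fill. For a natural rounding rule, the bound includes filling the table.

2. **[Variants]**

   The identity extends to unbalanced rounding of the pieces, so every rule handled by the proof in [2] is covered. It also gives an exact algorithm with no rounding at all and, for balanced rounding, a fully polynomial approximation scheme.

The ingredients are not new. The closest work after [2] is that of Muthukrishnan and Strauss [6], who give approximation algorithms for histograms with freely chosen bucket heights. As we recall it, they already view range error as the error of the prefix sums up to a shift, and that idea should be credited to them. Minimizing a variance by treating the mean as a parameter is a known method; see Katoh [4]. Our contribution is to combine these ideas into a proof of the exact theorem. No result of these papers is assumed below.

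**Map.** Section 2 begins with the definitions. The proof is in Section 2.1.1, and its table is filled in Section 2.1.2. The variants are in Section 2.2, and Section 3 concludes.

## 2 Histogram approach

The plan is as follows. The error of a range is a difference of two prefix errors, so the total error is essentially a variance. The only part of a variance that is not a sum over buckets is the square of the mean. We cancel that square by guessing the mean.

Let $A[1],\dots,A[n]$ be non-negative integers, let $1\le B\le n$, and put $s[a,b]=\sum_{a\le t\le b}A[t]$. A *histogram* $H$ partitions $1,\dots,n$ into at most $B$ intervals, its *buckets*. We write a bucket as $K=(j,i]=\{j+1,\dots,i\}$. A *piece* is a subinterval of a bucket, and its *estimate* is its length times the bucket's average. The bucket boundaries cut a query $[a,b]$ into pieces, and the *unrounded answer* is the sum of their estimates.

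OPT-A returns a nearby integer. The choice of rounding is left open in [2], but the proof there takes the answer to be the sum of the separately rounded pieces, and we do the same.¹ Thus a *rounding rule* replaces the estimate of each piece by its floor or ceiling, looking only at the piece and its bucket. We charge unit time for applying the rule and for arithmetic operations. With $\overline{s[a,b]}$ the resulting answer, put

$$\delta_{ab}=s[a,b]-\overline{s[a,b]},\qquad SSE(H)=\sum_{a\le b}\delta_{ab}^2,\qquad OPT=\min_H SSE(H),$$

and let

$$\Lambda^*=1+\min\{OPT,\; n\,s[1,n]\}.$$

A whole bucket has error zero, since its estimate is its sum. Any piece has error at most $s[1,n]$ in absolute value, since its sum and its rounded estimate both lie between $0$ and the sum of its bucket.

A rule is *balanced* if, whenever a bucket is cut in two, the two rounded estimates add up to the bucket's sum. One example is rounding to the nearest integer, with ties going up for prefixes of a bucket and down for suffixes.

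Balance is forced if the rule treats equal buckets alike and its answers are always the floor or ceiling of the unrounded answer. To see this, place two copies of a bucket side by side, and query a suffix of the first together with the complementary prefix of the second. The unrounded answer is the bucket's sum. This is an integer, so it must be returned unchanged.

¹ Rounding only the total to the nearest integer does not split over the pieces. That procedure is covered neither by the proof in [2] nor by ours.

### 2.1 OPT-A with Balanced Rounding

#### 2.1.1 The Exact Algorithm

Fix a balanced rule and a histogram $H$. Let $e_0=0$, let $e_t=\delta_{1t}$ be the error of the $t$-th prefix, and let $\Lambda(H)=\sum_t e_t$.

In a bucket $(j,i]$ we have $e_j=e_i=0$. The piece $[j+1,t]$ has error $e_t$, so by balance the piece $[t+1,i]$ has error $-e_t$. Hence $\delta_{ab}=e_b-e_{a-1}$ whenever $a$ and $b$ lie in different buckets. Summing the square of this difference over all queries gives

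$$\sum_{a\le b}(e_b-e_{a-1})^2=\sum_{0\le t<t'\le n}(e_{t'}-e_t)^2=(n+1)\sum_t e_t^2-\Lambda(H)^2. \tag{1}$$

For a bucket $K$, define

$$\lambda(K)=\sum_{t\in K}e_t,\qquad w(K)=(n+1)\sum_{t\in K}e_t^2+\sum_{[a,b]\subseteq K}\left(\delta_{ab}^2-(e_b-e_{a-1})^2\right).$$

The last sum corrects (1) for the queries inside $K$. Both numbers depend on $K$ alone, and we call their values on all intervals $K$ *the table*. By (1), $SSE(H)=\sum_{K\in H}w(K)-\Lambda(H)^2$. Since $\Lambda(H)=\sum_{K\in H}\lambda(K)$, for every $m$ we have

$$\boxed{\;SSE(H)+(\Lambda(H)-m)^2=m^2+\sum_{K\in H}\bigl(w(K)-2m\lambda(K)\bigr).\;} \tag{2}$$

For a fixed *guess* $m$, the right side is a constant plus a sum of bucket costs. Its minimum over $H$ is therefore $E(n,B)$, where $E(0,k)=m^2$, $E(i,0)=\infty$ for $i>0$, and

$$E(i,k)=\min_{K=(j,i],\ 0\le j<i}\bigl\{E(j,k-1)+w(K)-2m\lambda(K)\bigr\}. \tag{3}$$

This is the usual recurrence on the last bucket [1, 3]. One run finds the minimum, and a histogram attaining it, in time $O(n^2B)$.

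**Theorem 1** *For every balanced rounding rule, given the table, an optimal OPT-A histogram can be found in time $O(n^2B\Lambda^*)$ and space $O(n^2)$.*

**Proof.** Let $H^*$ be optimal. By (2), the value of any run is at least the error of the histogram it returns, and hence at least $OPT$. The run with $m=\Lambda(H^*)$ has value exactly $OPT$. The $e_t$ are integers and are the errors of distinct pieces, so this $m$ is an integer with

$$|\Lambda(H^*)|\le\sum_t|e_t|\le\min\{OPT,\;n\,s[1,n]\}. \tag{4}$$

Run (3) for $m=0,1,-1,2,-2,\dots$, keeping the least value $V$ and its histogram. Stop when $|m|>\min\{V,\,n\,s[1,n]\}$. Since $V\ge OPT$, (4) shows that the guess $\Lambda(H^*)$ is tried. From then on $V=OPT$, so the histogram kept is optimal and there are fewer than $2\Lambda^*$ runs in all. The runs reuse the same space. ∎

For example, take the array $\langle1,3,5,11\rangle$ with buckets $\langle1,3\rangle$ and $\langle5,11\rangle$, as in [2]. The prefix errors $e_0,\dots,e_4$ are $0,-1,0,-3,0$, so $SSE=5\cdot10-(-4)^2=34$. (The ten terms listed in [2] also add up to 34; the total of 36 printed there is a slip.)

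#### 2.1.2 Filling the Table

The recurrences of [2] read per-bucket sums of the same kind and charge constant time for each, so Theorem 1 gives their bound under their accounting. For any rule, direct summation fills the table in time $O(n^4)$. The whole algorithm is thus pseudopolynomial.

For a natural rule the table can be included in the bound. In a bucket $(j,i]$ with average $\mu$, the *prefix rule* answers the piece $[a,b]$ with

$$\lfloor(b-j)\mu\rfloor-\lfloor(a-1-j)\mu\rfloor.$$

This rule is balanced, and it answers every query with the floor or ceiling of the unrounded answer.

**Corollary 2** *For the prefix rule, an optimal OPT-A histogram can be found in total time $O(n^2B\Lambda^*)$.*

**Proof.** Here $\delta_{ab}=e_b-e_{a-1}$ for all queries, so the correction in $w$ vanishes and the table takes time $O(n^3)$. If $OPT>0$, the integers $e_0,\dots,e_n$ of an optimal histogram are not all equal, so at least $n$ pairs of them differ. Then $OPT\ge n$ and $s[1,n]\ge1$, whence $n^3\le n^2B\Lambda^*$.

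The case $OPT=0$ is tested beforehand. A bucket $(j,i]$ has no error exactly when

$$s[j+1,t]\le(t-j)\mu<s[j+1,t]+1\qquad\text{for all } j<t\le i.$$

For each $j$, we intersect these constraints on $\mu$ as $i$ grows. This lists all error-free buckets in time $O(n^2)$. One run of (3) with $m=0$, charging $0$ for these buckets and $1$ for the others, finds an error-free histogram if there is one. ∎

### 2.2 Variants

Nothing in Section 2.1 depends on this section.

#### 2.2.1 Unbalanced Rounding

The proof in [2] also tolerates unbalanced rules, such as rounding every piece down, which can turn an unrounded answer of $\frac12+\frac12$ into $0$. For such rules, (2) holds with a guess that shifts from bucket to bucket.

For $t\in K=(j,i]$, keep $e_t=\delta_{j+1,t}$, $\lambda$ and $\Lambda$ as before, and let $u_t=\delta_{ti}$. The table now consists of $\lambda$ and

$$r(K)=\sum_{t\in K}(u_t+e_t),\qquad w(K)=\sum_{[a,b]\subseteq K}\delta_{ab}^2+\sum_{t\in K}\bigl((n-i)u_t^2+j\,e_t^2\bigr)+\lambda(K)^2.$$

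It can again be filled in time $O(n^4)$. For a balanced rule, $r(K)=0$.

If $a$ and $b$ lie in different buckets, then $\delta_{ab}=u_a+e_b$. Write $K<K'$ when $K$ is to the left of $K'$. Squaring and summing,

$$\begin{aligned}SSE(H)&=\sum_K\bigl(w(K)-\lambda(K)^2\bigr)+2\sum_{K<K'}\bigl(r(K)-\lambda(K)\bigr)\lambda(K')\\&=\sum_K w(K)-\Lambda(H)^2+2\sum_{K<K'}r(K)\lambda(K').\end{aligned}$$

So (2) remains true if, in the term for $K'$, the guess $m$ is replaced by $m-\sum_{K<K'}r(K)$. In other words, the guess drops by $r(K)$ on crossing $K$.

We therefore do all runs together, indexed by the current guess $x$. Put $E(0,k,x)=x^2$, $E(i,0,x)=\infty$ for $i>0$, and

$$E(i,k,x)=\min_{K=(j,i]}\bigl\{E(j,k-1,x+r(K))+w(K)-2(x+r(K))\lambda(K)\bigr\}.$$

We keep only the integers $|x|\le M$ and treat other entries as infinite. This takes time $O(n^2BM)$. The recurrence has three indices, like that of [2], so it is only for balanced rules that we dispense with the extra state.

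**Theorem 3** *For every rounding rule, given the table, an optimal OPT-A histogram can be found in time $O(n^2B\Lambda^*)$.*

**Proof.** Let $V=\min_xE(n,B,x)$. If $V$ is finite, it equals $SSE(H)+(\Lambda(H)-m)^2$ for the histogram $H$ returned and some $m$. So $V\ge SSE(H)\ge OPT$.

For an optimal $H^*$ with initial guess $\Lambda(H^*)$, the guess at a boundary $j$ is $\sum_{t>j}e_t-\sum_{t\le j}u_t$. This is a signed sum of the errors of $n$ distinct pieces, so it obeys the bound in (4). Hence $V=OPT$ whenever $M\ge\min\{OPT,\,n\,s[1,n]\}$.

Try $M=1,2,4,\dots$ until $M\ge\min\{V,\,n\,s[1,n]\}$. Since $V\ge OPT$, this stops exactly at the first $M$ that satisfies the previous inequality. The running times form a geometric series. ∎

#### 2.2.2 No Rounding

Rounding serves in [2] to make the accumulated errors integral, but it is not needed for that purpose. Without it, (2) holds with no correction term, and

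$$\lambda((j,i])=\sum_{j<t\le i}s[j+1,t]-\frac{i-j+1}{2}\,s[j+1,i]$$

is a multiple of $\frac12$. Moreover, with or without rounding, the Cauchy–Schwarz inequality gives

$$\Lambda(H)^2\le n\sum_te_t^2\le n\,SSE(H). \tag{5}$$

**Theorem 4** *For unrounded answers, an optimal histogram can be found with $O\bigl(n^2B\,(1+\min\{\sqrt{n\,OPT},\,n\,s[1,n]\})\bigr)$ arithmetic operations on rationals of polynomial length, including those for the table.*

**Proof.** Follow the proof of Theorem 1 with guesses in $\frac12\mathbb Z$. By (5), we may stop when $|m|>\min\{\sqrt{nV},\,n\,s[1,n]\}$. With $P_t=s[1,t]$, in a bucket $(j,i]$ of average $\mu$ we have $e_t=P_t-P_j-(t-j)\mu$. So each table entry follows in $O(1)$ operations from the running sums of $P_t$, $tP_t$ and $P_t^2$. All costs have denominators dividing $4(n!)^2$. ∎

#### 2.2.3 An Approximate Method

By (2), a wrong guess costs at most its squared distance from the right one. As in the parametric approach of [4], a sparse set of guesses then gives an approximation scheme.

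**Theorem 5** *For every balanced rule and $0<\epsilon\le1$, given the table, a histogram with error at most $(1+\epsilon)OPT$ can be found in time $O\bigl(n^{5/2}B\,\epsilon^{-1/2}\log(2+n\,s[1,n])\bigr)$.*

**Proof.** Let $q=\lceil\sqrt{n/\epsilon}\rceil$, $m_0=1$ and $m_{k+1}=m_k+\lceil m_k/q\rceil$. Run (3) for $0$ and for all $\pm m_k$ with $m_k\le n\,s[1,n]$, and keep the run of least value. There are $O(q\log(2+n\,s[1,n]))$ runs.

An integer $x\in[m_k,m_{k+1})$ satisfies $x-m_k<x/q$. So by (4) and (5), some guess $m$ has

$$(\Lambda(H^*)-m)^2\le\Lambda(H^*)^2/q^2\le\epsilon\,OPT.$$

By (2), that run has value at most $(1+\epsilon)OPT$. ∎

## 3 Conclusions

Under balanced rounding, all interaction between the buckets of an OPT-A histogram is contained in the single term $-\Lambda(H)^2$. Completing the square removes it and leaves the dynamic program for equality queries. We do not know whether the exact optimum can be found in polynomial time, or whether a pseudopolynomial algorithm exists when only the total answer is rounded to the nearest integer.
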